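\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{The Optimal Sample Count for Finding a Closest Distribution under a Doubling Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a meta distribution has doubling dimension $d$, the closest of $m$ distributions drawn from it lies at expected distance $O(m^{-1/d})$ from a given target. When distributions are seen only through samples, that neighbor still has to be found. We determine, up to logarithmic factors, the minimax distance of the neighbor that can be found with $N$ sample points in total. For $\beta$-H\"older densities on $[0,1]^k$ and the $L_1$ distance, it is $N^{-\gamma}$, where
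\[
\gamma=\min\Big\{\frac1d,\ \frac{d+q}{2dq},\ \frac{d+2q}{q(d+q+2)}\Big\},\qquad q=2+\frac k\beta .
\]
The previous exponent was $1/(d+q)$. For $d>q$ there is no logarithmic loss, so $O(m)$ points attain the bound $O(m^{-1/d})$. The same rate is minimax for Lipschitz distribution regression, even if labels are free.
\end{abstract}

\section{Introduction}

In ordinary regression we see pairs $(X_i,f(X_i))$ and predict $f$ at a new vector. In distribution regression \cite{prsw} the inputs are probability distributions drawn from a meta distribution,
\[
P_i\sim\Psi,\qquad Y_i=f(P_i),
\]
and we predict $f(P)$ for a target distribution $P$. Each input is visible only through points sampled from it. A tissue specimen, for instance, is a distribution of cells, and the cost of matching it to a labeled specimen grows with the number of cells measured.

The Kernel-Kernel method of \cite{prsw} estimates every density and then averages the labels of nearby estimates. Ramazanli \cite{ram} proposed to draw candidates until one appears close to $P$, and to return its label. The main theorem of \cite{ram} states that, for a fixed target and a meta distribution of doubling dimension $d$,
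\begin{equation}\label{eq:old}
\EX\min_{i\le m}\|P_i-P\|=O(m^{-1/d}).
\end{equation}
Thus about $\epsilon^{-d}$ candidates contain one within distance $\epsilon$. To recognize it, the algorithm of \cite{ram} estimates each candidate to accuracy $\epsilon$. For $\beta$-H\"older densities in $k$ variables this takes order $\epsilon^{-q}$ points per candidate, where $q=2+k/\beta$. The total is $\epsilon^{-(d+q)}$, and \cite{ram} leaves its optimization as an open problem.

We solve the minimax form of this problem up to logarithmic factors. Our assumptions are those of \cite{ram}:
\begin{itemize}
\item the densities belong to a H\"older class;
\item the meta distribution is doubling;
\item for regression, $f$ is Lipschitz.
\end{itemize}
We replace the unobservable minimum in \eqref{eq:old} by the distance of the candidate that is actually returned, and we count every sample point. As in \eqref{eq:old}, the guarantee must hold for each fixed target. With $d_0=\sqrt{2q^2+1}-q+1$, which lies between $2$ and $q$, the optimal count for error $\epsilon$ is as follows.
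\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
Dimension & Count from \cite{ram} & Optimal count & Tight up to\\\hline
$d>q$ & $\epsilon^{-(d+q)}$ & $\epsilon^{-d}$ & constants\\
$d_0\le d\le q$ & $\epsilon^{-(d+q)}$ & $\epsilon^{-2dq/(d+q)}$ & logarithms\\
$0<d\le d_0$ & $\epsilon^{-(d+q)}$ & $\epsilon^{-q(d+q+2)/(d+2q)}$ & logarithms
\end{tabular}
\end{center}

For the first row it is enough to abandon distant candidates early. When $d<q$, the whole search uses polynomially fewer points than are needed to estimate a single H\"older density to accuracy $\epsilon$. Here we test mixtures of candidates against the target. Doubling forces the distant candidates into a few tight clusters, and the mixture of such a cluster is itself distant. The delicate step is to remove these clusters without losing the one close candidate.

\section{Related work}

Nearest neighbor regression under doubling measures was studied by Kpotufe \cite{kpotufe}. Versions of \eqref{eq:old} with explicit constants and all moments appear in \cite[Lemma 3]{leluc}. Both assume exact distances. For inputs seen through samples, \cite{prsw} and \cite{reddi} plug estimated inputs into kernel and nearest neighbor regression, and \cite{szabo} analyzes ridge regression on kernel embeddings. In these works the samples are given in advance. We know of no improvement on the count $\epsilon^{-(d+q)}$ for the problem of \cite{ram}.

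Early abandonment and halving are standard in adaptive search \cite{malloy,karnin}. Bandit methods have been applied to nearest neighbors when noisy measurements of each distance are available \cite{bagaria,mason}. Our first algorithm is an instance of this idea. In our problem the distance must itself be inferred nonparametrically, which produces the other two regimes.

The work closest to our second algorithm is on testing by classification \cite{ghp} and on adaptive clustering \cite{thuot,kps,kps2}. From \cite{ghp} we take the idea of learning a separating function on one sample and evaluating it on another. The cost $\sqrt{KM}/\rho^2+M/\rho^2$ for handling $M$ distributions on $K$ cells at separation $\rho$ also occurs in \cite{kps}, where the members of a cluster are identical. Our candidates may all differ from each other and from the target. Deleting elements until no subset has a deviating mean is in the spirit of filtering in robust statistics \cite{dkk}.

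Our lower bounds use Ingster's random sign perturbations \cite{ingster} and moment matching \cite{lns,cailow}. The square-root tradeoff in Lemma \ref{lem:tol} is known from tolerant testing \cite{cjkl,kania}, and we include a proof of the form we need. The new parts are the pooled filter, the meta distributions that hide copies of the target from an adaptive procedure, and the resulting minimax rate.

\section{Preliminaries}

We identify a distribution on $[0,1]^k$ with its density. The $L_1$ norm of a function is $\|g\|$, and $B(s,r)$ is the closed $L_1$ ball. The subscripts $1,2,\infty$ denote vector norms. Fix $\beta>0$ and $H\ge2$, and put
\[
\kappa=k/\beta,\qquad q=2+\kappa .
\]
The norm $\|g\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the H\"older seminorms, with exponent $\beta-\lceil\beta\rceil+1$, of those of top order. A meta distribution $\Psi$ is a Borel probability measure on the densities with $C^\beta$ norm at most $H$.

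\begin{defn}
Let $d>0$ and $C_0\ge1$. We call $\Psi$ \textbf{doubling} with dimension $d$ and constant $C_0$ if
\[
\Psi(B(s,r))\le C_0\,t^{-d}\,\Psi(B(s,tr))
\]
for all $s$ in its support, all $r>0$ and all $0<t\le1$.
\end{defn}

This is the condition of \cite{prsw,kpotufe}, and \cite{ram} uses $C_0=1$. The regression function satisfies $|f(Q)-f(Q')|\le L\|Q-Q'\|$. Constants $c,C,C_1,\dots$ depend only on $d,k,\beta,H,C_0$, and $c,C$ may change between lines. For vectors or functions $X_i$ and a set $S$ of indices, $X_S=\sum_{i\in S}X_i$.

\textbf{Blocks.} We use piecewise polynomial wavelets \cite{alpert}. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-j}$. Taylor's theorem gives $\sup|g-\Pi_jg|\le C2^{-j\beta}\|g\|_{C^\beta}$.

Fix orthogonal bases of the ranges of $\Pi_0$ and $\Pi_1-\Pi_0$, with elements bounded by $1$ in absolute value. A \emph{block} of level $j\ge0$ consists of the $K=2^{jk}$ copies $\varphi_I$ of one element of the second basis, moved to the dyadic cubes $I$ of side $2^{-j}$ without changing its height. Each element of the first basis is also a block, with $K=1$. For a block put $\theta(g)=(\int\varphi_Ig)_I$. Disjointness of the supports and orthogonality to polynomials give
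\begin{equation}\label{eq:coef}
\|\theta(g)\|_1\le\|g\|,\qquad
\|\theta(g)\|_\infty\le CK^{-1-1/\kappa}\|g\|_{C^\beta}.
\end{equation}
The projection of $g$ on a block has $L_1$ norm at most $C\|\theta(g)\|_1$. Hence, for $0<\rho\le1$,
\begin{equation}\label{eq:recon}
\|g\|\le C\sum_{\text{blocks with }K\le\rho^{-\kappa}}\|\theta(g)\|_1+C\rho\|g\|_{C^\beta}.
\end{equation}
The sum has $O(\log(2/\rho))$ terms.

\textbf{Density estimates.} Given $n$ points from $Q$, let $\widehat Q$ be $\Pi_j$ applied to their empirical measure, where $2^{-j\beta}\asymp n^{-1/q}$. Its integrated variance is $O(2^{jk}/n)$, so $\EX\|\widehat Q-Q\|\le Cn^{-1/q}$. Changing one point moves $\widehat Q$ by $O(1/n)$ in $L_1$. The bounded differences inequality \cite{dl} then yields
\begin{equation}\label{eq:dens}
\PR\big(\|\widehat Q-Q\|>Cn^{-1/q}+u\big)\le e^{-cnu^2}.
\end{equation}

\textbf{Sketches.} For a given block, a \emph{sketch of $P_i$ of size $t$} is the following vector in $\mathbb Z^K$. Independently draw Poisson$(t)$ points from $P_i$ and Poisson$(t)$ points from $P$. Give each point $X\in I$ an independent sign with mean $\varphi_I(X)$. Add the sign to coordinate $I$ if $X$ came from $P_i$, and subtract it otherwise.

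By Poisson thinning, the coordinates are independent Skellam variables, that is, differences of two independent Poisson variables. The mean vector is $t\,\theta(P_i-P)$, and each variance is at most $2Ht/K$. We write $\phi_\tau$ for the map that clips each coordinate to $[-\tau,\tau]$.

\section{Main Results}

\textbf{Problem setup.} An instance consists of a doubling $\Psi$, a target $P$ in its support, and an $L$-Lipschitz $f$. A procedure knows $d,k,\beta,H,C_0,L$ and accesses the instance only through the oracle of \cite{ram}. It may adaptively draw a candidate $P_i\sim\Psi$, request a label $Y_i=f(P_i)$, or request a point from $P$ or from any drawn candidate. Only points are charged. Define
\[
\Risk(N)=\inf\sup\EX\|P_{\hat\imath}-P\|,\qquad
\Risk_{\rm reg}(N)=\inf\sup\frac1L\EX|\widehat Y-f(P)|.
\]
The suprema are over instances. The infima are over procedures that use at most $N$ points in expectation on every instance, and return an index $\hat\imath$ or a number $\widehat Y$ respectively. Returning $Y_{\hat\imath}$ shows that $\Risk_{\rm reg}(N)\le\Risk(N)$.

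Algorithm \ref{alg:seq} is for $d>q$ and Algorithm \ref{alg:pool} is for $d\le q$. Neither uses labels, so regression needs one label in all. Their parameters are set in the proof.

\begin{algorithm}[ht]
\caption{Sequential Closest Point}\label{alg:seq}
\textbf{Input:} $J$
\begin{algorithmic}[1]
\FOR{$i=1,2,\dots$}
\STATE Draw $P_i\sim\Psi$
\FOR{$j=0,\dots,J$}
\STATE Compute $\widehat P_i$ and $\widehat P$ from $\lceil C_12^{jq}\rceil$ fresh points each
\STATE Test $j$: if $\|\widehat P_i-\widehat P\|>2\cdot2^{-j}$, go to the next $i$
\ENDFOR
\RETURN $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Pooled Closest Point}\label{alg:pool}
\textbf{Input:} $\epsilon$, $n$, a power of two $M_0$, radii $\rho_M\ge\epsilon$ with $\rho_1=\epsilon$
\begin{algorithmic}[1]
\STATE Draw $P_1,\dots,P_{M_0}\sim\Psi$ and set $A=\{1,\dots,M_0\}$
\FOR{$M=M_0,M_0/2,\dots,1$}
\STATE $A\leftarrow\textsc{Filter}(A,M,\rho_M,n)$
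\STATE If $|A|>M/2$ and $\rho_M=\epsilon$, \textbf{return} a uniformly random element of $A$
\STATE If $|A|>M/2$, keep only the $M/2$ smallest indices in $A$
\ENDFOR
\RETURN $1$
\end{algorithmic}
\medskip
$\textsc{Filter}(A,M,\rho,n)$:
\begin{algorithmic}[1]
\FOR{each block with $K\le\rho^{-\kappa}$}
\STATE Set $\lambda=2Hn/K$, $\ G=n^2\rho^2/K$, $\ \tau=2+6\sqrt\lambda+n\rho/K$
\STATE For each $i\in A$ draw three fresh sketches $U_i,V_i,W_i$ of size $n/M$. Write $w_S=\phi_\tau(U_S)$
\WHILE{some $S\subseteq A$ has $\langle V_S,w_S\rangle>G/50$}
\STATE Take the first such $S$ in a fixed order
\STATE Delete from $A$ the $i\in S$ with the largest $\langle W_i,w_S\rangle$, breaking ties by index
\ENDWHILE
\ENDFOR
\RETURN $A$
\end{algorithmic}
\end{algorithm}

In the filter, $U$ supplies a direction in which the mixture of $S$ appears to differ from $P$. The sketches $V$ confirm the difference, and the sketches $W$ decide which member of $S$ to delete.

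\begin{theorem}\label{thm}
Let $\gamma=\min\{\gamma_1,\gamma_2,\gamma_3\}$, where
\[
\gamma_1=\frac1d,\qquad\gamma_2=\frac12\Big(\frac1d+\frac1q\Big),\qquad\gamma_3=\frac{d+2q}{q(d+q+2)}.
\]
The following hold for all sufficiently large $N$.
\begin{enumerate}
\item[(a)] If $d>q$, then $\gamma=1/d$ and Algorithm \ref{alg:seq} gives $\Risk(N)\le CN^{-1/d}$.
\item[(b)] If $d\le q$, then Algorithm \ref{alg:pool} gives $\Risk(N)\le CN^{-\gamma}\log^6N$.
\item[(c)] There is $C_*=C_*(d,k,\beta)$ such that, if $C_0\ge C_*$, then
\[
\Risk(N)\ge\Risk_{\rm reg}(N)\ge c\max\Big\{N^{-1/d},\ \frac{N^{-\gamma}}{\log N}\Big\}.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) hold for every $C_0\ge1$, including the value used in \cite{ram}.

\begin{proof}
Since $q>2$, we have $1/q<\gamma_3<1/2$. Thus $\gamma=1/d$ if $d>q$, and $\gamma\ge1/q$ if $d\le q$.

\medskip\noindent\textbf{Part (a).}
Consider one candidate, at distance $D$ from $P$. For the analysis, imagine that all tests are run on it. By \eqref{eq:dens}, for $u\ge1$ and large $C_1$, the estimated distance in test $j$ differs from $D$ by more than $u2^{-j}$ with probability at most
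\[
2\exp(-cC_12^{j\kappa}u^2)\le2^{-j-2}e^{-u^2}.
\]
A candidate with $D\le2^{-J}$ therefore passes every test with probability at least $1/2$. So a random candidate is accepted with probability at least $p/2$, where $p=\Psi(B(P,2^{-J}))$.

A candidate with $D>(u+2)2^{-j}$ passes test $j$ with probability at most $e^{-u^2}$. By doubling,
\begin{equation}\label{eq:pass}
\EX\big[(1+2^jD)\mathbf 1\{\text{test $j$ is passed}\}\big]
\le\sum_{u=0}^\infty(u+4)e^{-u^2}\,\Psi\big(B(P,(u+3)2^{-j})\big)
\le C2^{(J-j)d}p .
\end{equation}
Test $j\ge1$ is paid for only if test $j-1$ is passed. Test $0$ is paid for with probability $1=\Psi(B(P,2))\le C2^{Jd}p$. Since $d>q$, the expected cost of one candidate is at most
\[
Cp\sum_{j=0}^J2^{jq}2^{(J-j)d}\le Cp\,2^{Jd}.
\]
The trials are independent and identically distributed, so Wald's identity bounds the expected total cost by $C2^{Jd}$. Taking $j=J$ in \eqref{eq:pass} and dividing by the acceptance probability bounds the expected distance of the output by $C2^{-J}$. Choose the largest $J$ that the budget allows.

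\medskip\noindent\textbf{Part (b).}
We need the following property of the filter. All lemmas are proved after the theorem.

\begin{lemma}\label{lem:filter}
There are constants $\alpha\in(0,1/2]$ and $C_2\ge1$ with the following property. Let $\ell\ge2$ and $e^{-\ell}\le\rho\le1$. Let $A$ index at most $M$ fixed candidates in the support of $\Psi$, and let $*\in A$ satisfy $\|P_*-P\|\le\eta$. Suppose that
\begin{equation}\label{eq:cond}
M\ell\le\alpha\min\{n\rho^2,\ n^2\rho^{q+2}\},\qquad
\eta\,(n^{-1/q}+\rho)\le\alpha\rho^2 .
\end{equation}
Then, with probability at least $1-CM\ell e^{-\ell}$, the output $A'$ of \textsc{Filter}$(A,M,\rho,n)$ satisfies
\[
*\in A'\qquad\text{and}\qquad\sum_{i\in A'}\|P_i-P\|\le C_2\ell^2M\rho .
\]
\end{lemma}

For a large $T$ set
\[
\ell=3\log T,\quad \epsilon=T^{-\gamma},\quad \eta=\tfrac\alpha2\,\epsilon^2T^{1/q},\quad n=C_3T\ell^{2d+2},\quad D=C_2\ell^2 .
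\]
Let $M_0$ be the least power of two that is at least $C_0\ell(2/\eta)^d$, and put
\[
r_M=\eta\Big(\frac{M}{4C_0\ell}\Big)^{1/d},\qquad
\rho_M=\max\Big\{\epsilon,\frac{r_M}{4D}\Big\}.
\]
Since $\gamma\ge1/q$, we have $T\epsilon^q\le1$ and $\eta\le\alpha\epsilon/2$. Also $r_M\le2$ for $M\le M_0$. Hence $e^{-\ell}\le\rho_M\le1$ and $\rho_1=\epsilon$.

The exponents $\gamma_2$ and $\gamma_3$ enter through the inequality
\begin{equation}\label{eq:key}
(\rho/\eta)^d\le C\min\{T\rho^2,\ T^2\rho^{q+2}\}\qquad(\epsilon\le\rho\le1).
\end{equation}
Each of its two parts compares two powers of $\rho$, so it suffices to check the endpoints. At $\rho=1$ it follows from $d(2\gamma-1/q)\le1$, which says $\gamma\le\gamma_2$. At $\rho=\epsilon$ the second term of the minimum is the smaller. There it follows from $d(\gamma-1/q)\le2-(q+2)\gamma$, which says $\gamma\le\gamma_3$.

By \eqref{eq:key}, $M_0\le CT\ell$ and
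\[
M\ell\le4C_0\ell^2(4D\rho_M/\eta)^d\le C\ell^{2d+2}\min\{T\rho_M^2,\ T^2\rho_M^{q+2}\}.
\]
So the first condition in \eqref{eq:cond} holds in every round if $C_3$ is large. The second holds because $\eta n^{-1/q}\le\alpha\epsilon^2/2$ and $\eta\le\alpha\epsilon/2$.

Extend the candidates to an infinite independent sequence, and let $*$ be the first index with $\|P_*-P\|\le\eta$. Doubling gives $\PR(*>M_0)\le e^{-\ell}$. In a round with $\rho_M>\epsilon$ we have $r_M>\eta$, and in particular $M>4$. The number of indices $i\le*$ with $\|P_i-P\|\le r_M$ is then geometric, with success probability
\[
\frac{\Psi(B(P,\eta))}{\Psi(B(P,r_M))}\ge\frac{4\ell}{M}.
\]
It exceeds $M/4$ with probability at most $e^{-\ell}$.

Condition on a sequence of candidates for which none of these bad events occurs. Apply Lemma \ref{lem:filter} in each round, conditionally on the earlier rounds. We claim that $*$ stays in $A$ as long as these applications succeed.

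If $\rho_M>\epsilon$, the distances of the survivors of the filter sum to at most $DM\rho_M=Mr_M/4$. So at most $M/4$ survivors are farther than $r_M$. At most $M/4$ of the other survivors have index at most $*$. Hence $*$ is kept in line 5.

If $\rho_M=\epsilon$, either the algorithm returns or line 5 discards nothing. It returns at the latest when $M=1$. At that time the mean distance over $A$ is at most $DM\epsilon/(M/2)=2D\epsilon$.

There are $O(\ell)$ rounds, so the total failure probability is at most $CM_0\ell^2e^{-\ell}\le1/T$. The expected distance is therefore at most $2D\epsilon+2/T\le C\ell^2T^{-\gamma}$. Each round has $O(\ell)$ blocks, and each block costs at most $6n$ points in expectation. We can thus take $T\asymp N/\log^{2d+4}N$. Finally $(2d+4)\gamma\le4$, because $\gamma\le\min\{1/d,1/2\}$. This proves (b).

\medskip\noindent\textbf{Part (c).}
We build two labeled classes and hide which of them contains the target. In this part the constants depend only on $d,k,\beta$. Put $a=N^{-1/q}$ and $n=100N$.

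\emph{Perturbations.} Fix seven cubes of side $1/7$ in $[0,1]^k$ with disjoint interiors. Fix a nonzero smooth $\psi$ with compact support in $(0,1)^k$ and integral zero. Split one of the seven cubes into $h^k$ equal subcubes $I$, let $\psi_I$ be the copy of $\psi$ on $I$, and set
\[
\Phi_h(\xi)=h^{-\beta}\sum_I\xi_I\psi_I,\qquad\xi\in[-1,1]^{h^k}.
\]
Scale $\psi$ so that $\|\Phi_h(\xi)\|_{C^\beta}\le1/14$ for all $h$ and $\xi$. Then $\|\Phi_h(\xi)\|=c_\psi h^{-\beta-k}\|\xi\|_1$ for a constant $c_\psi\in(0,1]$. We use two facts about these perturbations.

\begin{lemma}\label{lem:tol}
For large $N$ and every $\eta\in(0,1]$, there are random functions $g,g'$ of the form $\Phi_h(\xi)$ such that each of
\[
\|g\|\le\eta,\qquad\eta+\|g'\|\ge c\sqrt{a\eta}/\log N
\]
holds with probability at least $0.99$. Moreover, the laws of $n$ points from $1+g$ and of $n$ points from $1+g'$, averaged over $g$ and $g'$, are within $0.01$ in total variation.
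\end{lemma}

\begin{lemma}\label{lem:pool}
Let $v=\Phi_h(\xi)$ with independent uniform signs $\xi_I$, and let $b=h^{-\beta}$. A procedure adaptively takes at most $n$ points from an infinite list of sources. In one experiment all sources have density $1+v$. In another, each source independently has density $1$ instead, with probability $\pi$. The total variation distance between the two transcripts is at most
\[
\min\Big\{n\pi,\ C\sqrt{\pi n^2b^{q+2}(1+nb^q)}\Big\}.
\]
\end{lemma}

\emph{The instance.} Let $0<\eta\le R\le1$ and $\pi=\frac12(\eta/R)^d$, and let $y\in\{0,1\}$ be a uniform hidden bit. The target is $P=1$. Each of the following seven functions has its own cube, and they are independent given $y$.
\begin{itemize}
\item For $z\in\{0,1\}$, let $o_z=\Phi_1(\eta)$. Thus $\|o_z\|=c_\psi\eta$.
\item Let $g_y$ be distributed as $g$, and $g_{1-y}$ as $g'$, from Lemma \ref{lem:tol}.
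\item Let $v_0,v_1$ be as in Lemma \ref{lem:pool} with $h=\lceil R^{-1/\beta}\rceil$. Thus $b\le R$ and $\|v_z\|\asymp R$.
\item Let $u=\Phi_{h_0}(\xi)$, where $h_0$ is fixed with $h_0^k>d$. The coordinates of $\xi$ are independent, each with the natural measure on the symmetric Cantor set of dimension $d/h_0^k$ in $[0,1]$.
\end{itemize}
The law $\nu$ of $u$ has $0$ in its support. By self-similarity, $\nu(B(u,r))\asymp\min\{1,r\}^d$ on that support.

Given $y,g_0,g_1,v_0,v_1$, define $\Psi$ as follows. Class $z\in\{0,1\}$ consists of a \emph{sheet} and a \emph{pool}, each of mass $1/4$. Sheet $z$ is the law of
\[
1+o_z+g_z+Ru,\qquad u\sim\nu .
\]
Pool $z$ is an atom at $1+v_z$, except that a fraction $\pi$ of pool $y$ is moved to $P$. All these functions are densities with $C^\beta$ norm at most $2$. Their diameter is at most $1$, as is also assumed in \cite{ram}.

Call the draw \emph{valid} if both norm bounds of Lemma \ref{lem:tol} hold. This has probability at least $0.98$.

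\emph{Doubling.} For a valid draw,
\[
\Psi(B(s,r))\asymp
\begin{cases}
\min\{1,r/R\}^d,& s\text{ in a sheet},\\
\min\{1,(r+\eta)/R\}^d,& s=P,\\
1,& s=1+v_z.
\end{cases}
\]
For the upper bounds, a sheet gives mass $O((r/R)^d)$ to any ball of radius $r$. The atoms $1+v_z$ are at distance at least $cR$ from all other points. The atom $P$ has mass of order $(\eta/R)^d$ and is at distance at least $c_\psi\eta$ from both sheets.

The first and third lower bounds come from the sheet or atom containing $s$. For $s=P$, use the atom if $r\le4\eta$. If $r>4\eta$, the ball contains $B(1+o_y+g_y,r/2)$, because $\|o_y+g_y\|\le2\eta$.

Each of the three functions $F$ on the right satisfies $F(r)\le t^{-d}F(tr)$. So $\Psi$ is doubling with some constant $C_*(d,k,\beta)$.

\emph{Labels.} Since the cubes are disjoint, sheet $1-y$ is at distance at least $c_\psi\eta+\|g_{1-y}\|$ from class $y$, and pool $1-y$ is at distance at least $cR$ from class $y$. For a valid draw the classes are therefore at distance at least
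\[
\delta=c\min\big\{R,\ \eta+\sqrt{a\eta}/\log N\big\}.
\]
The function $f(Q)=L\min\{\delta,\operatorname{dist}(Q,\text{class }0)\}$ is $L$-Lipschitz and equals $zL\delta$ on class $z$. In particular $f(P)=yL\delta$. We let the oracle answer $zL\delta$ on class $z$ for invalid draws too.

\emph{Hiding the bit.} Take any regression procedure with budget $N$, and stop it if it requests more than $n$ points. Reveal for free which sheet or pool each candidate comes from. This determines the labels and is independent of $y$. For fixed $y$ we now change the experiment twice.

First give $g_y$ the law of $g'$. A point from $1+o_y+g_y+Ru$ can be simulated from a point from $1+g_y$ without knowing $g_y$: if it falls in the cube of $o_y$ or of $u$, redraw it from the required conditional law on that cube. This works because each perturbation has integral zero. Everything else is independent of $g_y$. By Lemma \ref{lem:tol}, the law of the output changes by at most $0.01$.

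Next replace the copies of $P$ in pool $y$ by $1+v_y$. Lemma \ref{lem:pool} applies, with the successive draws from that pool as sources and the rest of the experiment as internal randomness. Suppose that its bound is at most $0.09$.

After both changes the experiment does not depend on $y$. The original output laws for $y=0$ and $y=1$ are thus within $0.2$. So the guess $\mathbf 1\{\widehat Y>L\delta/2\}$ is wrong or missing with probability at least $0.4$. Invalid draws account for at most $0.02$ of this. By Markov's inequality, stopping on a valid draw accounts for at most $0.01$. Some valid instance therefore has $\EX|\widehat Y-f(P)|\ge0.37\,L\delta/2$.

\emph{Choice of parameters.} We make two choices, each with a small constant $c_1$ that keeps the bound of Lemma \ref{lem:pool} below $0.09$.
\begin{itemize}
\item Take $R=1$ and $\eta=(c_1/N)^{1/d}$. Then $n\pi=50c_1$, and $\delta\ge c\max\{N^{-\gamma_1},N^{-\gamma_2}/\log N\}$.
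\item Take $R=N^{-\gamma_3}$ and $\eta=c_1R^2/a$. Since $R\le a$, we have $\eta\le R$ and $nb^q\le100$. The definition of $\gamma_3$ gives $\pi N^2R^{q+2}=c_1^d/2$. Here $\delta\ge cN^{-\gamma_3}/\log N$.
\end{itemize}
Together they prove (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
We use the following concentration bounds, proved last.

\begin{lemma}\label{lem:skellam}
Let $X$ be a vector of independent Skellam variables with mean $\mu$ and variances at most $\lambda$. Let $\tau\ge2+6\sqrt\lambda$ and $w=\phi_\tau(X)$. Then $|\EX w_I|\le|\mu_I|$ for all $I$. For a fixed vector $z$, any $x>0$, and $Y\in\{X,w\}$, each of the following holds with probability at least $1-e^{-x}$:
\begin{align}
\langle z,Y-\EX Y\rangle&\le3\sqrt{\lambda x}\,\|z\|_2+x\|z\|_\infty,\label{eq:bern}\\
\langle\mu,w\rangle&\ge\tfrac1{16}\textstyle\sum_I\min\{\mu_I^2,\tau|\mu_I|\}-32\lambda x.\label{eq:signal}
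\end{align}
\end{lemma}

Fix a block and condition on the earlier blocks, assuming that $*$ has survived them. Write
\[
\Delta_i=P_i-P,\qquad\mu_i=\frac nM\theta(\Delta_i),\qquad x=M\ell,\qquad a=n^{-1/q}.
\]
The vectors $U_S,V_S,W_S$ have mean $\mu_S$ and independent Skellam coordinates of variance at most $\lambda$. In this proof $C$ does not depend on $\alpha$. From $\rho^\kappa\le1/K$ and \eqref{eq:cond} we get $x\le\alpha n\rho^2$ and $x\le\alpha n^2\rho^4/K\le\alpha G$. Substituting the definitions of $\lambda$, $G$ and $\tau$ gives
\begin{equation}\label{eq:arith}
\lambda x\le C\alpha G,\qquad\lambda xn\le C\alpha G^2,\qquad\tau x\le C\alpha G .
\end{equation}
Since $2^Me^{-x}\le2e^{-\ell}$, we can afford a union bound over all $S\subseteq A$ whenever Lemma \ref{lem:skellam} is used with this $x$.

\emph{Step 1: the noise is small for every subset.} With probability at least $1-e^{-n/2}\ge1-e^{-\ell}$, the sketches $U_i$ use at most $4n$ points together. On this event,
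\[
\|w_S\|_2^2\le C(n+G)\qquad\text{for all }S.
\]
Indeed, if $K\le n$ then $\|w_S\|_2^2\le K\tau^2\le C(n+G)$. If $K>n$ then $\tau\le C$ and $\|w_S\|_2^2\le\tau\|U_S\|_1\le Cn$. With \eqref{eq:arith} this gives
\begin{equation}\label{eq:width}
3\sqrt{\lambda x}\,\|w_S\|_2+\tau x\le C\sqrt\alpha\,G .
\end{equation}
Apply \eqref{eq:bern} conditionally on $U$, with $z=\pm w_S$. Except with probability $Ce^{-\ell}$, every $S$ satisfies
\begin{equation}\label{eq:noise}
|\langle V_S-\mu_S,w_S\rangle|+|\langle W_S-\mu_S,w_S\rangle|\le C\sqrt\alpha\,G .
\end{equation}

\emph{Step 2: no distant mixture remains.} Let $t=n\rho/K\le\tau$. For every real $u$ we have $\min\{u^2,\tau|u|\}\ge t|u|-t^2/4$. If $\|\mu_S\|_1\ge n\rho$, the sum in \eqref{eq:signal} is therefore at least $3G/4$. Except with probability $Ce^{-\ell}$, all such $S$ then satisfy
\[
\langle V_S,w_S\rangle\ge\tfrac3{64}G-C\sqrt\alpha\,G>G/50,
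\]
provided $\alpha$ is small. So when the while loop ends, every subset $S$ of the survivors has
\begin{equation}\label{eq:mix}
\|\theta(\Delta_S)\|_1<M\rho .
\end{equation}
Later deletions preserve this property.

\emph{Step 3: the close candidate has a small mean score.} We claim that, except with probability $Ce^{-\ell}$,
\begin{equation}\label{eq:good}
\langle M\mu_*,w_S\rangle\le C\alpha G\qquad\text{for all }S.
\end{equation}
By \eqref{eq:coef}, $\|M\mu_*\|_1\le n\eta$. If $K\le a^{-\kappa}=na^2$, then $\tau\le C(a+\rho)n/K$. The left side of \eqref{eq:good} is then at most $Cn^2\eta(a+\rho)/K\le C\alpha G$, by \eqref{eq:cond}.

If $K>a^{-\kappa}$, we use smoothness. By \eqref{eq:coef}, both $\|\mu_S\|_\infty$ and $\|M\mu_*\|_\infty$ are at most $Cna/K$. Since $\eta a\le\alpha\rho^2$, it follows that
\[
\langle M\mu_*,\EX w_S\rangle\le n\eta\,\|\mu_S\|_\infty\le C\alpha G,\qquad
\|M\mu_*\|_2^2\le C\alpha G .
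\]
Also $\|M\mu_*\|_\infty\le\lambda$. Now \eqref{eq:bern} with $Y=w_S$ and $z=M\mu_*$, together with \eqref{eq:arith}, proves \eqref{eq:good}.

\emph{Step 4: the close candidate is never deleted.} Its sketch is too noisy for a union bound over all subsets. Consider instead an auxiliary run of the while loop, with the same sketches. It selects $S$ by the same rule, but deletes the maximizer over $S\setminus\{*\}$, and stops if $S=\{*\}$. It selects at most $M$ sets. These sets and their vectors $w_S$ are independent of $W_*$.

Condition on all sketches except $W_*$. Apply \eqref{eq:bern} to $W_*$ with variance bound $\lambda/M$ and with $\ell$ in place of $x$. Except with probability $Me^{-\ell}$, each selected set satisfies
\[
M\langle W_*-\mu_*,w_S\rangle\le3\sqrt{\lambda x}\,\|w_S\|_2+\tau x .
\]
By \eqref{eq:width} and \eqref{eq:good}, each selected set then has $\langle W_*,w_S\rangle<G/(100M)$, for small $\alpha$.

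On the other hand, a selected set has $\langle V_S,w_S\rangle>G/50$. By \eqref{eq:noise} it has $\langle W_S,w_S\rangle>G/100$, so one of its members has score above $G/(100M)$. Thus $*$ is never the maximizer. By induction the true run equals the auxiliary run, and $*$ survives.

There are $O(\ell)$ blocks. With probability at least $1-CM\ell e^{-\ell}$, we therefore have $*\in A'$ and \eqref{eq:mix} for all blocks and all $S\subseteq A'$.

\emph{Step 5: from mixtures to individual distances.} Since $\|\Delta_S\|_{C^\beta}\le2HM$, inequalities \eqref{eq:recon} and \eqref{eq:mix} give
\[
\|\Delta_S\|\le C\ell M\rho\qquad\text{for all }S\subseteq A'.
\]
Survivors within distance $\rho$ contribute at most $M\rho$ to the sum in the lemma. The others lie in $O(\ell)$ shells of the form $r<\|\Delta_i\|\le2r$.

In each shell choose a maximal set of survivors with mutual distances greater than $r/2$, and call them centers. The balls $B(Q,r/4)$ around the centers $Q$ are disjoint, and
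\[
B(Q,r/4)\subseteq B(P,3r)\subseteq B(Q,5r).
\]
By doubling there are at most $C_020^d$ centers. Assign each survivor in the shell to a center within $r/2$. The cluster $S$ of a center $Q$ satisfies
\[
\|\Delta_S\|\ge|S|\big(\|Q-P\|-r/2\big)\ge\frac{|S|\,r}2\ge\frac14\sum_{i\in S}\|\Delta_i\| .
\]
Summing over the $O(\ell)$ clusters completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tol}]
If $\eta>a$, take $g=g'=0$. Otherwise set
\[
J=\lceil2\log_2N\rceil,\quad t=\frac{\eta}{100aJ^2},\quad h=\lceil(2n)^{1/(2\beta+k)}\rceil,\quad b=h^{-\beta}.
\]
Then $ca\le b\le a$.

For a polynomial $p$ of degree at most $J$, Markov's inequality for derivatives states that $\sup_{[0,1]}|p'|\le2J^2\sup_{[0,1]}|p|$. So the functional $p\mapsto p(t)-p(0)$ has norm at most $2J^2t$ on these polynomials. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\sigma_+-\sigma_-$ on $[0,1]$ with that norm. It vanishes on constants, so $\sigma_+$ and $\sigma_-$ have a common mass $m\le J^2t\le1$. The probability measures
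\[
\frac{\delta_0+\sigma_+}{1+m}\qquad\text{and}\qquad\frac{\delta_t+\sigma_-}{1+m}
\]
have the same first $J$ moments. Let $\xi$ and $\xi'$ be symmetric variables whose squares have these laws. Their first $2J$ moments agree, and
\[
\EX|\xi|\le m\le\frac{\eta}{100a},\qquad\PR(|\xi'|=\sqrt t)\ge\frac12 .
\]

Define $g$ and $g'$ by using independent copies of $\xi$ and $\xi'$ as coefficients in $\Phi_h$. Then $\EX\|g\|\le\eta/100$, which gives the first norm bound. With probability tending to one, at least a quarter of the coefficients of $g'$ have absolute value $\sqrt t$. In that case $\|g'\|\ge cb\sqrt t\ge c\sqrt{a\eta}/\log N$.

For the total variation bound, take a Poisson$(2n)$ number of points, so that the subcubes are independent. In subcube $I$, the likelihood ratio against the uniform density is $\Lambda_s=\prod_{X\in I}(1+bs\psi_I(X))$ when the coefficient is $s$. Under the uniform density,
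\[
\EX_0\Lambda_s\Lambda_{s'}=e^{\omega ss'},\qquad\omega=2nb^2\int\psi_I^2\le1 .
\]
Expanding the exponential,
\[
\EX_0\big(\EX_\xi\Lambda_\xi-\EX_{\xi'}\Lambda_{\xi'}\big)^2
=\sum_{j\ge0}\frac{\omega^j}{j!}\big(\EX\xi^j-\EX(\xi')^j\big)^2
\le\sum_{j>2J}\frac1{j!}\le2\cdot4^{-J}.
\]
The total variation distance over all subcubes is thus at most $h^k2^{-J}=O(1/N)$. The Poisson sample contains at least $n$ points with probability tending to one, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pool}]
Fix the internal randomness, and pad the transcript so that it has exactly $n$ points $X_1,\dots,X_n$. Let $Z$ be the random set of uniform sources. Generate $Z$ in the first experiment too, where it has no effect. Let $\chi_t$ indicate that the source used at time $t$ is in $Z$.

All expectations below refer to the first experiment. There $Z$ is independent of the transcript, so $\EX[\chi_t\mid X_1,\dots,X_n]=\pi$. The two experiments can be coupled to agree until some $\chi_t=1$. This gives the bound $n\pi$.

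For the other bound put $e_I=b\psi_I$. Then $|e_I|\le b/14$ and $\int e_I^2\le b^2h^{-k}=b^q$. Define vectors
\[
\zeta_s=\big(\artanh e_I(X_s)\big)_I,\qquad
m_t=\tanh\Big(\sum_{s<t}\zeta_s\Big),\qquad
m_t'=\tanh\Big(\sum_{s<t}(1-\chi_s)\zeta_s\Big),
\]
with $\tanh$ taken coordinatewise. By Bayes' formula, $m_t$ and $m'_t$ are the posterior means of $\xi$ in the two experiments, given $Z$ and the past. The corresponding conditional densities of $X_t$ are
\[
1+\sum_Im_{t,I}\,e_I\qquad\text{and}\qquad1+(1-\chi_t)\sum_Im'_{t,I}\,e_I .
\]
Both are at least $1/2$. Their Kullback--Leibler divergence is at most their $\chi^2$ divergence. Since $\tanh$ is $1$-Lipschitz, this is at most
\begin{equation}\label{eq:kl}
2b^q\Big(\chi_t\Big\|\sum_{s<t}\zeta_s\Big\|_2^2+\Big\|\sum_{s<t}\chi_s\zeta_s\Big\|_2^2\Big).
\end{equation}

Given $\xi$ and $Z$, the $\zeta_s$ are independent and identically distributed, with $\|\zeta_s\|_2\le2b$. Let $\bar\zeta$ be their conditional mean. From $\int e_I=0$ and $|\artanh e_I-e_I|\le e_I^2$ we get $|\bar\zeta_I|\le3b^q$. Hence $\|\bar\zeta\|_2^2\le9b^{q+2}$.

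Let $\omega_s\in\{0,1\}$ be determined by $Z$ and the points before time $s$. Splitting the sum into a martingale and a drift, and using $\sum_s\omega_s\le n$, gives
\[
\EX\Big\|\sum_{s<t}\omega_s\zeta_s\Big\|_2^2\le\big(8b^2+18nb^{q+2}\big)\EX\sum_{s<t}\omega_s .
\]
Use this with $\omega_s=1$ and with $\omega_s=\chi_s$. The expectation of \eqref{eq:kl} is then at most $72\pi nb^{q+2}(1+nb^q)$. By the chain rule, the divergence between the two joint laws of $Z$ and the transcript is at most $n$ times this. Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:skellam}]
Consider one coordinate and drop its index. Let $X'$ be an independent copy of $X$. For a $1$-Lipschitz $F$ and $|y|\le1$, Jensen's inequality and symmetry give
\begin{equation}\label{eq:mgf}
\EX e^{y(F(X)-\EX F(X))}\le\EX\cosh\big(y(X-X')\big)\le e^{2\lambda(\cosh y-1)}\le e^{2\lambda y^2}.
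\end{equation}
Multiplying over the coordinates and applying Chernoff's bound with parameter $\min\{\sqrt{x/(2\lambda)}/\|z\|_2,\ 1/\|z\|_\infty\}$ gives \eqref{eq:bern}.

For the other claims assume $\mu\ge0$, by symmetry. Write $X=X_0+X_1$, where $X_0$ is symmetric with variance at most $\lambda$ and $X_1$ is an independent Poisson$(\mu)$ variable. Then
\[
\EX w=\EX[\phi_\tau(X_0+X_1)-\phi_\tau(X_0)]\in[0,\mu].
\]
Put $s=1/(32\lambda)$, and note that $s\mu\le1$. By independence and Chernoff's bound, \eqref{eq:signal} follows once we show
\begin{equation}\label{eq:neg}
\EX e^{-s\mu w}\le\exp\big(-\tfrac s{16}\min\{\mu^2,\tau\mu\}\big).
\end{equation}

Suppose $\mu\le\tau$, and let $t=\tau/2\ge1$. Chebyshev's inequality gives $\PR(|X_0|\le t)\ge1/2$. The Poisson identity $\EX X_1F(X_1)=\mu\EX F(X_1+1)$ and Jensen's inequality now give
\[
\EX w\ge\frac12\EX\min\{X_1,t\}\ge\frac12\EX\frac{X_1t}{X_1+t}\ge\frac12\cdot\frac{\mu t}{\mu+1+t}\ge\frac\mu8 .
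\]
By \eqref{eq:mgf}, $\EX e^{-s\mu w}\le\exp(-s\mu^2/8+s\mu^2/16)$, which is \eqref{eq:neg}.

Suppose $\mu>\tau$. Then $s\mu\tau>1$. Using $w\ge\min\{\tau,X\}$ and \eqref{eq:mgf},
\[
\EX e^{-s\mu w}\le e^{-s\mu\tau}+e^{-15s\mu^2/16}\le2e^{-15s\mu\tau/16}\le e^{-s\mu\tau/16}.
\]
This is again \eqref{eq:neg}.
\end{proof}

\section{Conclusion}

Under a doubling meta distribution, finding a neighbor at expected distance $\epsilon$ takes $\epsilon^{-1/\gamma}$ sample points, up to logarithmic factors, and so does Lipschitz distribution regression. For $d>q$ the count is of order $\epsilon^{-d}$, the number of candidates that \eqref{eq:old} calls for even when distances are known exactly.

Several questions remain. Algorithm \ref{alg:seq} runs in expected polynomial time, but the filter in Algorithm \ref{alg:pool} searches over subsets, and we do not know an efficient version. For $d\le q$ a logarithmic gap is left. Finally, the lower bound concerns the worst target in the support and a sufficiently large doubling constant. Our upper bounds also cover a random target $P\sim\Psi$ and the constant $C_0=1$, but faster rates may be possible in those cases.

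\end{document}
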